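\documentclass[conference,a4paper]{IEEEtran}

\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\coef}{\mathrm{coef}}
\newcommand{\ct}{\mathrm{ct}}
\newcommand{\ens}{\mathrm{E}}
\newcommand{\Int}[1]{[\![#1]\!]}

\begin{document}
\sloppy

\title{An Elementary Derivation of the Cutsize Distribution and Its Growth Rate for Random Regular Hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nozaki found the average number of bipartitions with given part sizes and cutsize for the hypergraphs of a regular low-density parity-check (LDPC) ensemble.
He then obtained its growth rate from a theorem of Burshtein and Miller on the coefficients of large powers.
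This paper gives short, self-contained proofs of both formulas.
The key step multiplies powers of two large terms of a polynomial so that their exponents cancel.
It needs no saddle point, limit theorem of probability, or entropy maximization.
For variable node degree at least two, the proof gives the growth rate on the whole parameter region, boundary included, along every sequence on which the relative sizes converge and the average is nonzero.
\end{abstract}

\section{Introduction}
The sparse $m\times n$ parity check matrix of a low-density parity-check (LDPC) code \cite{Gallager} describes a hypergraph, whose vertices are the rows and whose nets are the columns.
Nozaki \cite{Nozaki15} used partitions of this hypergraph to split encoding into tasks that run in parallel.
His algorithm requires a balanced partition that cuts at most $n-m$ nets \cite{Nozaki16}.

To test this requirement on regular ensembles, he proved two theorems in \cite{Nozaki16}.
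Theorem~1 there is an exact formula for the average number of bipartitions with given part sizes and cutsize, and Theorem~2 gives its growth rate.
The first is proved by counting Tanner graphs with a bivariate generating function.
The second is deduced from a theorem of Burshtein and Miller \cite[Theorem~2]{BM}.
That theorem carries the only real difficulty: the trivial bound $\coef(F(u),u^k)\le\inf_{u>0}F(u)u^{-k}$ must be shown to be exponentially tight for the generating function $F$ at hand.

Our purpose is to prove both theorems of \cite{Nozaki16} by simpler means, including the step that is quoted there.
We proceed as follows: (1) we fix one bipartition and read off the exact formula from a uniformly random set of sockets, (2) we bound a constant term from below by using only two terms of a Laurent polynomial, and (3) we apply this bound to a block of nets and repeat the block.
Step (1) shortens Nozaki's count by a standard observation and keeps his two polynomials.
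The main simplification is in steps (2) and (3).
They never locate the minimizing $u$, and they involve neither a Gaussian approximation nor an optimization over types.
Consequently, they need no separate case when the infimum is not attained or when the exponents of $F$ are periodic.

The coefficient estimate itself is classical and has several known proofs.
Besides the method of types \cite[Ch.~11]{CT}, one can use the saddle-point method, as Gardy \cite{Gardy} does, or local limit theorems, as Fern\'andez and Maci\'a \cite{FM} do.
These last two routes also give subexponential factors, which ours does not.
Franks and Walter \cite{FW} proved a broad generalization of the constant-term form by estimating an integral.
The closest work in spirit is the proof of Cram\'er's theorem by Cerf and Petit \cite{CP}, which treats tail probabilities by supermultiplicativity and convex duality.
We share with it the use of repeated blocks, a form of the tensor power trick.
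Our choice of two terms is suggested by the Newton polygon, whose edges mark ties between largest terms.
Finally, the probability in step (1) appears, as a conditional probability for binomial variables, in the work of Ding, Sly and Sun \cite[Sec.~2.1]{DSS}.

Section~\ref{sec:pre} fixes the model.
Section~\ref{sec:dist} proves the exact formula, and Section~\ref{sec:gr} proves the growth rate.
Section~\ref{sec:bal}, which those proofs do not use, determines when the average is nonzero and treats balanced bipartitions.
Section~\ref{sec:conc} is a summary.

\section{Preliminaries \label{sec:pre}}
We recall the setting of \cite{Nozaki16} and keep its notation.
The set of integers $k$ with $a\le k\le b$ is $\Int{a,b}$, the coefficient of $u^k$ in $F(u)$ is $\coef(F(u),u^k)$, and logarithms are to base $2$.

\subsection{Regular LDPC Ensemble and Random Hypergraph}
Let $n,m,\gamma,\delta$ be positive integers with $\gamma n=\delta m$.
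Take $n$ \emph{nets} (variable nodes) with $\gamma$ sockets each, and a set $\mathcal{U}$ of $m$ \emph{vertices} (check nodes) with $\delta$ sockets each.
The ensemble $\ens(n,\gamma,\delta)$ joins the net sockets to the vertex sockets by a uniformly random bijection.
A net is \emph{connected} to a vertex if at least one of its sockets is joined to a socket of that vertex.
In all limits, $\gamma$ and $\delta$ are fixed.

\subsection{Hypergraph Bipartitions}
A \emph{bipartition} is an ordered pair $(\mathcal{U}_1,\mathcal{U}_2)$ of complementary subsets of $\mathcal{U}$.
We allow an empty part, which only adds the trivial cases $|\mathcal{U}_1|\in\{0,m\}$.
A net is \emph{cut} if it is connected to vertices of both parts, and the \emph{cutsize} is the number of cut nets.
The bipartition is \emph{$\epsilon$-balanced} if neither part has more than $(1+\epsilon)m/2$ vertices.

\subsection{Binomial Coefficients}
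Let $H_2(x):=-x\log x-(1-x)\log(1-x)$, with $0\log0=0$.
For integers $a\ge1$ and $b\in\Int{0,a}$, we have the textbook bounds \cite[Ch.~11]{CT}
\begin{equation}
 \frac{1}{a+1}\le\binom{a}{b}2^{-aH_2(b/a)}\le1. \label{eq:binom}
\end{equation}
Indeed, the middle expression is the largest of the $a+1$ probabilities of the binomial distribution with parameters $a$ and $b/a$.

\section{Cutsize Distribution \label{sec:dist}}
This section proves the exact formula.

\begin{definition}[Cutsize distribution]
For $s\in\Int{0,n}$ and $m_1\in\Int{0,m}$, let $A(s,m_1)$ be the expected number of bipartitions with cutsize $s$ and $|\mathcal{U}_1|=m_1$ in $\ens(n,\gamma,\delta)$.
\end{definition}

\begin{theorem}[{\cite[Theorem~1]{Nozaki16}}] \label{the:dist}
Put
\begin{equation*}
 p(u):=(1+u)^\gamma-1-u^\gamma,\qquad q(u):=1+u^\gamma.
\end{equation*}
For all $s\in\Int{0,n}$ and $m_1\in\Int{0,m}$,
\begin{equation}
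 A(s,m_1)=\frac{\binom{m}{m_1}\binom{n}{s}}{\binom{\delta m}{\delta m_1}}\,
 \coef\bigl(p(u)^sq(u)^{n-s},u^{\delta m_1}\bigr). \label{eq:dist}
\end{equation}
\end{theorem}
\begin{IEEEproof}
Fix $\mathcal{U}_1$ of size $m_1$.
The set $S$ of net sockets joined to $\mathcal{U}_1$ is uniform among the $\binom{\delta m}{\delta m_1}$ sets of size $\delta m_1$.
A net is cut iff $S$ contains some but not all of its $\gamma$ sockets.
Counted by size, such subsets of its sockets are enumerated by $p$, and the other two subsets by $q$.
Hence $\binom ns\coef(p^sq^{n-s},u^{\delta m_1})$ of the sets $S$ cut exactly $s$ nets.
Divide by $\binom{\delta m}{\delta m_1}$ and sum over the $\binom m{m_1}$ choices of $\mathcal{U}_1$.
\end{IEEEproof}

\begin{remark}
In \cite{Nozaki16}, the product $p^sq^{n-s}$ is written as $f^n$, and \eqref{eq:dist} is multiplied by the indicators of $s\le\delta m_1$ and $s\le\delta(m-m_1)$.
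The two formulas agree.
Every cut net has a socket inside $S$ and a socket outside $S$, so the coefficient is already zero if either inequality fails.
\end{remark}

\section{Growth Rate \label{sec:gr}}
This section finds the exponential order of \eqref{eq:dist}.
From now on $\gamma\ge2$; for $\gamma=1$, no net can be cut and $p=0$.

\begin{definition}[Growth rate]
Let $\sigma,\mu_1\in[0,1]$.
A sequence of triples $(n,s,m_1)$ with $n\to\infty$ is \emph{admissible} for $(\sigma,\mu_1)$ if $s/n\to\sigma$, $m_1/m\to\mu_1$ and $A(s,m_1)>0$.
If $\frac1n\log A(s,m_1)$ has the same limit along all admissible sequences, this limit is the \emph{growth rate} $g(\sigma,\mu_1)$.
\end{definition}

This covers the choice $s=\sigma n$, $m_1=\mu_1m$ of \cite{Nozaki16}, omitting only those $n$ for which the logarithm is undefined; see Remark~\ref{rem:adm}.

\begin{theorem}[{\cite[Theorem~2]{Nozaki16}}] \label{the:gr}
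Let $\gamma\ge2$, and let $\sigma,\mu_1\in[0,1]$ satisfy $\sigma\le\gamma\mu_1$ and $\sigma\le\gamma(1-\mu_1)$.
Along every admissible sequence, $\frac1n\log A(s,m_1)$ converges to
\begin{align}
 &g(\sigma,\mu_1)=H_2(\sigma)-\gamma\frac{\delta-1}{\delta}H_2(\mu_1) \notag\\
 &\quad+\inf_{u>0}\{\sigma\log p(u)+(1-\sigma)\log q(u)-\mu_1\gamma\log u\}. \label{eq:gr}
\end{align}
If the infimum is attained at $u$, then
\begin{equation}
 \sigma up'(u)q(u)+(1-\sigma)up(u)q'(u)=\mu_1\gamma p(u)q(u). \label{eq:stat}
\end{equation}
\end{theorem}

\subsection{A Bound from Two Terms}
We work with Laurent polynomials in $u$ with nonnegative coefficients, and write $\ct(F)$ for the constant term of $F$.
Nonnegativity gives, for all $u>0$,
\begin{equation}
 \ct(F)\le F(u),\qquad \ct(FG)\ge\ct(F)\,\ct(G). \label{eq:triv}
\end{equation}

\begin{lemma} \label{lem:two}
Let $G$ be such a polynomial and let $c>0$.
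Suppose that, at every $u>0$, some term of $G$ has value at least $c$.
Then $\ct(G^N)\ge c^N$ for some integer $N\ge1$.
\end{lemma}
\begin{IEEEproof}
If $\ct(G)\ge c$, take $N=1$.
Otherwise, $(0,\infty)$ is covered by two closed subsets: the points where a term of positive degree is at least $c$, and those where a term of negative degree is.
The first misses all small $u$ and the second misses all large $u$, so neither is empty.
Since $(0,\infty)$ is connected, they share a point $u$.
There $G$ has terms $au^i\ge c$ and $bu^{-j}\ge c$ with $i,j\ge1$.
Therefore
\begin{equation*}
 \ct(G^{i+j})\ge a^jb^i=(au^i)^j(bu^{-j})^i\ge c^{i+j},
\end{equation*}
and we take $N=i+j$.
\end{IEEEproof}

\subsection{Growth Rate of the Coefficient}
If $G$ has at most $D$ terms, we can take $c=\inf_u G(u)/D$ in Lemma~\ref{lem:two} whenever this is positive.
For a block of about $L$ nets, $D$ is only linear in $L$, so the loss per net disappears as $L$ grows.

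\begin{lemma} \label{lem:coef}
Consider a sequence of triples $(n,s,k)$ with $n\to\infty$, $s/n\to\sigma$, $k/n\to\alpha$ and $C_n:=\coef(p^sq^{n-s},u^k)>0$.
Put $\varphi(u):=p(u)^\sigma q(u)^{1-\sigma}u^{-\alpha}$.
Then
\begin{equation*}
 C_n^{1/n}\to\rho:=\inf_{u>0}\varphi(u),\qquad\text{and}\quad\rho\ge1.
\end{equation*}
\end{lemma}
\begin{IEEEproof}
For each $u>0$ we have $C_n\le p(u)^sq(u)^{n-s}u^{-k}$.
Thus $\limsup C_n^{1/n}\le\rho$, and it remains to bound $\lambda:=\liminf C_n^{1/n}$ from below.

Put $G_j:=u^{-j}p$ for $0<j<\gamma$, and $G_j:=u^{-j}q$ for $j\in\{0,\gamma\}$.
Then $G_j(u)\ge\ct(G_j)=\binom\gamma j\ge1$.
Since $C_n>0$, we can pick a term from each of the $n$ factors of $p^sq^{n-s}$ so that the degrees add up to $k$.
If $n_j$ of these terms have degree $j$, then
\begin{equation}
 u^{-k}p^sq^{n-s}=\prod_{j=0}^{\gamma}G_j^{\,n_j}, \label{eq:prod}
\end{equation}
and $C_n$ is the constant term of this product.
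Pass to a subsequence on which $C_n^{1/n}\to\lambda$ and each $n_j/n$ has a limit $\nu_j$.
Then $\sum_j\nu_j=1$, and taking $n$-th roots in \eqref{eq:prod} gives $\varphi(u)=\prod_jG_j(u)^{\nu_j}$.
In particular, $\rho\ge1$.

Fix an integer $L\ge1$ and form the block
\begin{equation*}
 G:=\prod_{j=0}^{\gamma}G_j^{\lceil L\nu_j\rceil}.
\end{equation*}
It has at most $L+\gamma+1$ factors, hence at most $D:=\gamma(L+\gamma+1)+1$ terms.
Also $G(u)\ge\varphi(u)^L\ge\rho^L$ for all $u>0$.
By Lemma~\ref{lem:two}, $\ct(G^N)\ge(\rho^L/D)^N$ for some $N$, which does not depend on $n$.

The product \eqref{eq:prod} contains
\begin{equation*}
 t:=\min_{j:\,\nu_j>0}\left\lfloor\frac{n_j}{N\lceil L\nu_j\rceil}\right\rfloor
\end{equation*}
copies of $G^N$, and each remaining factor has constant term at least $1$.
So \eqref{eq:triv} gives $C_n\ge(\rho^L/D)^{Nt}$.
Taking $n$-th roots and letting $n\to\infty$, we get
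\begin{equation*}
 \lambda\ge\bigl(\rho D^{-1/L}\bigr)^{\theta},\qquad
 \theta:=\min_{j:\,\nu_j>0}\frac{L\nu_j}{\lceil L\nu_j\rceil}.
\end{equation*}
As $L\to\infty$, both $D^{1/L}$ and $\theta$ tend to $1$.
Hence $\lambda\ge\rho$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{the:gr}]
Apply $\frac1n\log$ to \eqref{eq:dist}.
By \eqref{eq:binom} and $m=\gamma n/\delta$, the three binomial coefficients contribute
\begin{equation*}
 \frac\gamma\delta H_2(\mu_1)+H_2(\sigma)-\gamma H_2(\mu_1)
\end{equation*}
in the limit.
By Lemma~\ref{lem:coef} with $k=\delta m_1$ and $\alpha=\gamma\mu_1$, the last factor contributes $\log\rho$, which is the infimum in \eqref{eq:gr}.
This proves \eqref{eq:gr}.
At a minimizing $u$ the derivative vanishes, that is, $\sigma p'/p+(1-\sigma)q'/q=\mu_1\gamma/u$.
Multiplying by $upq$ gives \eqref{eq:stat}.
\end{IEEEproof}

\section{Admissible Sequences and Balanced Bipartitions \label{sec:bal}}
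Both theorems are now proved.
In this section we show that admissible sequences exist throughout the region of Theorem~\ref{the:gr}, and we recover the growth rate for balanced bipartitions.

\subsection{Existence of Admissible Sequences}
\begin{proposition} \label{prop:pos}
Let $\gamma\ge2$, $s\in\Int{0,n}$, $m_1\in\Int{0,m}$ and $k:=\delta m_1$.
Then $A(s,m_1)>0$ iff $s\le k\le\gamma n-s$ and $k$ is congruent modulo $\gamma$ to some $i\in\Int{s,(\gamma-1)s}$.
\end{proposition}
\begin{IEEEproof}
The degrees that occur in $p^sq^{n-s}$ are exactly the numbers $i+\gamma j$ with $i\in\Int{s,(\gamma-1)s}$ and $j\in\Int{0,n-s}$.
By \eqref{eq:dist}, the conditions are necessary.
Conversely, assume them and write $k=i+\gamma j$ with $j\in\mathbb{Z}$.
If $j<0$, replace $(i,j)$ by $(k,0)$.
If $j>n-s$, replace it by $(k-\gamma(n-s),n-s)$.
Since $s\le k\le\gamma n-s$, the resulting pair lies in the required ranges.
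\end{IEEEproof}

\begin{remark} \label{rem:adm}
Let $(\sigma,\mu_1)$ be a rational point of the region in Theorem~\ref{the:gr}, and consider the $n$ for which $m$, $s=\sigma n$ and $m_1=\mu_1m$ are integers.
The inequalities of Proposition~\ref{prop:pos} then hold.
If $\gamma\ge3$ and $s\ge2$, so does the congruence, because $\Int{s,(\gamma-1)s}$ has at least $\gamma$ elements.
Thus, for $\gamma\ge3$ and $\sigma>0$, no large $n$ is omitted.

Otherwise some $n$ may have to be omitted in any version of the theorem.
For example, with $(\gamma,\delta,\sigma,\mu_1)=(2,4,1/4,1/2)$, the average is positive if $8\mid n$ and zero if $n\equiv4\pmod 8$.
However, multiplying $n$ by $\gamma$ always makes the congruence hold, with $i=s$.
So every rational point of the region has an admissible sequence.
The rational points are dense in the region, and a diagonal choice gives an admissible sequence for every other point.
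\end{remark}

\subsection{Balanced Bipartitions}
For $0\le\epsilon<1$, let $B(s,\epsilon)$ be the expected number of $\epsilon$-balanced bipartitions with cutsize $s$.
It is the sum of $A(s,m_1)$ over $m_1\in\Int{(1-\epsilon)m/2,(1+\epsilon)m/2}$.
Its growth rate, also stated in \cite{Nozaki16}, follows quickly because Theorem~\ref{the:gr} allows $m_1/m$ to vary with $n$.

\begin{corollary}
Let $\gamma\ge2$ and $0\le\epsilon<1$.
Along every sequence with $n\to\infty$, $s/n\to\sigma$ and $B(s,\epsilon)>0$,
\begin{equation*}
 \frac1n\log B(s,\epsilon)\to\max_{\mu_1\in[\kappa,1-\kappa]}g(\sigma,\mu_1),
\end{equation*}
where $\kappa:=\max\{(1-\epsilon)/2,\ \sigma/\gamma\}$.
\end{corollary}
\begin{IEEEproof}
Put $\kappa_n:=\max\{(1-\epsilon)/2,\ s/(\gamma n)\}$, so that $\kappa_n\to\kappa$.
By Proposition~\ref{prop:pos}, the nonzero summands of $B(s,\epsilon)$ are indexed by the integers of $[\kappa_nm,(1-\kappa_n)m]$ that lie in certain residue classes modulo $\gamma$.
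At least one such index exists, so every point of this interval is within distance $\gamma$ of one.
Hence each $\mu_1\in[\kappa,1-\kappa]$ is a limit of ratios $m_1/m$ of such indices.
By Theorem~\ref{the:gr}, the lower limit of $\frac1n\log B(s,\epsilon)$ is at least $g(\sigma,\mu_1)$.

On the other hand, $B(s,\epsilon)$ is at most $m+1$ times its largest summand.
Take a subsequence that realizes the upper limit and on which the ratio $m_1/m$ of this summand tends to some $\mu^*\in[\kappa,1-\kappa]$.
By Theorem~\ref{the:gr}, the upper limit is at most $g(\sigma,\mu^*)$.
\end{IEEEproof}

\section{Conclusion \label{sec:conc}}
We have reproved Nozaki's formulas for the cutsize distribution of the regular ensembles and, for $\gamma\ge2$, its growth rate along admissible sequences.
The first comes from one uniformly random set of sockets.
The second comes from cancelling the exponents of two large terms and repeating a block of nets, which replaces the quoted theorem on large powers.

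\end{document}
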